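# From a Canonical Form of DAE Control Systems with Several Kinds of Inputs and Outputs to Their Real Orbit Closures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Respondek obtained an extended Morse canonical form for linear ODE control systems with two kinds of inputs, and deduced from it the feedback canonical form of differential-algebraic control systems. We strengthen their classification in two ways. First, we give a canonical form for linear time-invariant systems, explicit or differential-algebraic, with any number of totally ordered kinds of inputs and outputs. Then we determine exactly when one such system is a limit of systems equivalent to another. No regularity, controllability or constant rank assumption is made. Over $\mathbb C$, the criterion is a finite list of inequalities between the canonical indices. Over $\mathbb R$, these inequalities are not sufficient, and we prove that one parity condition completes them. We also extend the explicitation correspondence from equivalence to limits.

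## 1. Introduction

We study linear time-invariant differential-algebraic control systems (DACSs)

$$\Sigma:\quad E\dot x=Hx+Lu,\qquad y=Cx+Du, \tag{1}$$

where $E,H\in\mathbb F^{l\times n}$ and $\mathbb F$ is $\mathbb R$ or $\mathbb C$. If $E=I$, we speak of an ODE control system (ODECS).

Morse [1] and Molinari [2] classified ODECSs under feedback and output injection. The feedback canonical form (**FBCF**) of DACSs without outputs is due to Loiseau, Özçaldiran, Malabre and Karcanias [3]. Outputs were added in [4], and quasi feedback forms are given in [5]. Chen and Respondek [6] attach to a DACS an ODECS with two kinds of inputs, called its explicitation. They prove that explicitation preserves and reflects equivalence [6, Theorem 2.9], construct an extended Morse canonical form (**EMCF**) [6, Theorem 4.1], and recover the **FBCF** from it.

A canonical form decides whether $\tilde\Sigma$ lies in the orbit of $\Sigma$. For perturbation analysis and high-gain feedback, one needs to decide whether $\tilde\Sigma$ lies in the closure of that orbit. Pokrzywa [7] solved this problem for complex matrix pencils (see also [8]), and complex system pencils with invertible $E$ are treated in [9]. For proportional feedback, Glüsing-Lüerßen and Hinrichsen [10] described the closures within the set of reachable square systems. Hinrichsen and O'Halloran [11] gave necessary conditions for high-gain limits and proved them sufficient for state space systems. They studied proportional and derivative feedback in [12]. We know of no earlier criterion for arbitrary DACSs under proportional feedback.

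Our main result, Theorem 4.1, gives such a criterion over both fields, for any number of totally ordered kinds of inputs and outputs. We encode a system as a representation of a quiver of type $\tilde A$. The canonical form then follows from the known classification of these representations [13, 14], and the complex criterion follows from a theorem of Bongartz [15] by computing spaces of morphisms.

The real case, which is the setting of [6], needs a further argument, because Bongartz's criterion fails over $\mathbb R$. It already fails for systems with two states. To locate all the failures we use Zwara's theorem [16] and Bongartz's method of generic quotients [17]. Other effects of field extensions on degenerations are studied in [18].

Section 2 defines equivalence and degeneration and relates them to explicitation. Section 3 gives the canonical form, Section 4 the closure criterion, and Section 5 two examples. Proofs are in Section 6 and conclusions in Section 7. The Appendix collects the facts on quivers that we use.

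We write $t_+=\max(t,0)$. The bracket $[\,\cdot\,]$ around a statement equals $1$ if the statement is true and $0$ otherwise. Limits refer to the Euclidean topology.

## 2. Equivalence, degeneration and explicitation for linear DACSs

Fix $k,r\ge0$ and put $\kappa=k+1$ and $w=\kappa+r$. Split the inputs into $k$ kinds and the outputs into $r$ kinds:

$$u=(u_1,\dots,u_k),\qquad y=(y_{\kappa+1},\dots,y_w).$$

The label $\kappa$ is reserved for free state variables and algebraic constraints. The *size* of $\Sigma$ consists of $l$, $n$ and the dimensions of all $u_i$ and $y_j$, any of which may be zero. Direct sums of systems are formed by collecting variables of the same kind.

**Definition 2.1.** Two systems of the same size are *equivalent*, written $\Sigma\sim\tilde\Sigma$, if

$$\begin{bmatrix}\tilde L&\tilde H-s\tilde E\\ \tilde D&\tilde C\end{bmatrix}=\begin{bmatrix}Q&K\\0&T\end{bmatrix}\begin{bmatrix}L&H-sE\\ D&C\end{bmatrix}\begin{bmatrix}G&F\\0&P\end{bmatrix}^{-1} \tag{2}$$

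for constant matrices over $\mathbb F$, where $Q,P,G,T$ are invertible and $G,T$ are block upper triangular with respect to the kinds.

**Remark 2.2.** A feedback for $u_i$ may thus use $x$ and $u_{i+1},\dots,u_k$. The definition contains:

- strict equivalence of pencils, for $k=r=0$;
- the external feedback equivalence of [6], for $k=1$, $r=0$;
- Morse equivalence, for $k=r=1$, $E=I$;
- the extended Morse equivalence of [6], for $k=2$, $r=1$, $E=I$, $(u_1,u_2)=(v,u)$ and $D=[0\ \ D^u]$.

**Definition 2.3.** We say that $\Sigma$ *degenerates* to $\tilde\Sigma$ over $\mathbb F$, written $\Sigma\rightsquigarrow\tilde\Sigma$, if $\tilde\Sigma$ is a limit of systems equivalent to $\Sigma$ over $\mathbb F$.

If $\tilde\Sigma$ is an ODECS, the approximating systems can be taken to be ODECSs, by multiplying their state equations by $E^{-1}$.

We recall the explicitation of a real DACS $\Delta=(E,H,L)$ with $k=1$, $r=0$. Row operations bring $\Delta$ to the form $E_1\dot x=H_1x+L_1u$, $0=H_2x+L_2u$, with $E_1$ of full row rank. Let $E_1^\dagger$ be a right inverse of $E_1$, and let the columns of $B^v$ be a basis of $\ker E$. Then

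$$\Lambda:\quad \dot x=E_1^\dagger(H_1x+L_1u)+B^vv,\qquad y=H_2x+L_2u$$

is an explicitation of $\Delta$, with inputs $(u_1,u_2)=(v,u)$. Let $\Theta_d$ be the system without states given by $y=v\in\mathbb R^d$.

**Theorem 2.4.** *Let $\Delta,\tilde\Delta$ be real DACSs of the same size with $k=1$, $r=0$, and let $\Lambda,\tilde\Lambda$ be explicitations of them. Put $d=\operatorname{rank}E-\operatorname{rank}\tilde E$. Then $\Delta\rightsquigarrow\tilde\Delta$ if and only if $d\ge0$ and $\Lambda\oplus\Theta_d\rightsquigarrow\tilde\Lambda$.*

The proof is in Section 6.1.

## 3. The extended Morse canonical form and its generalization

A *chain* of length $m\ge0$ has the scalar equations

$$\dot\xi_1=\xi_2,\quad\dots,\quad\dot\xi_m=\xi_{m+1}.$$

Its two ends are specified by labels.

- An *input label* $i\le k$ means that $\xi_{m+1}$ is a component of $u_i$. The input label $\kappa$ means that $\xi_{m+1}$ is a further component of $x$. Without an input label, we set $\xi_{m+1}=0$.
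- An *output label* $j>\kappa$ means that a component of $y_j$ equals $\xi_1$. The output label $\kappa$ means that the equation $0=\xi_1$ is added. Without an output label, nothing is added.

We write $\mathcal C(m,i)$ for the chain with only an input label, $\mathcal O(m,j)$ for the chain with only an output label, and $\mathcal P(m,i,j)$ for the chain with both. The letters stand for controllable, observable and prime. The system $\dot\xi=A\xi$ is denoted by $\mathcal J(A)$.

**Theorem 3.1 (canonical form).** *Every system (1) over $\mathbb F$ is equivalent to a direct sum of one system $\mathcal J(A)$, possibly empty, and chains*

$$\mathcal C(\epsilon,i),\qquad\mathcal P(\sigma,i,j),\qquad\mathcal O(\eta,j),\qquad \epsilon,\sigma,\eta\ge0,\quad 1\le i\le\kappa\le j\le w.$$

*The chains are unique up to order, and $A$ is unique up to similarity. The label $\kappa$ occurs $n-\operatorname{rank}E$ times as an input label and $l-\operatorname{rank}E$ times as an output label.*

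The proof is in Section 6.2.

**Remark 3.2.** (i) For $k=2$, $r=1$, $E=I$ we obtain the six families of the **EMCF**. The assumption $D=[0\ \ D^u]$ of [6] excludes only the chain $\mathcal P(0,1,4)$. For $k=1$, $r=0$ we obtain the six families of the **FBCF**.

(ii) The total ordering of the kinds cannot be dropped. If $G$ must be diagonal, every system equivalent to $\dot x=u_1+u_2$ has two nonzero input columns. A sum of chains with $l=n=1$ has at most one.

## 4. From the canonical form to orbit closures

Let $\nu$ be the number of $\mathcal O$-chains of $\Sigma$, and let $\chi(s)=\det(sI-A)$. For $m\ge0$, $0\le i\le k$, $\kappa\le j\le w$ and $\lambda\in\mathbb C$, define

$$
\begin{aligned}
c_{m,i}&=\sum_{\mathcal C(\epsilon,i')}\big(m-\epsilon+[i'\le i]\big)_+,\\
o_{m,j}&=\sum_{\mathcal O(\eta,j')}\big(m-\eta+[j'\ge j]\big)_+,\\
p_{m,i,j}&=\big(m+[j=\kappa]\big)\operatorname{rank}E+\sum_{\mathcal P(\sigma,i',j')}\big(m-\sigma+[i'\le i]-[j'<j]\big)_+,\\
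z_{m,\lambda}&=m\nu+\dim_{\mathbb C}\ker(A-\lambda I)^m.
\end{aligned}
$$

The sums run over the chains of $\Sigma$, with multiplicities. Tildes denote the same quantities for $\tilde\Sigma$. We shall use the inequalities

$$c_{m,i}\le\tilde c_{m,i},\quad o_{m,j}\le\tilde o_{m,j},\quad p_{m,i,j}\ge\tilde p_{m,i,j},\quad z_{m,\lambda}\le\tilde z_{m,\lambda}\qquad\text{for all }m,i,j,\lambda. \tag{3}$$

When $\nu=\tilde\nu$, two more integers measure the total length lost by the $\mathcal O$-chains and by the $\mathcal C$-chains:

$$
\begin{aligned}
\alpha&=\min_{\kappa\le j\le w}\Big(\sum_{\mathcal O(\eta,j')\text{ in }\Sigma}(\eta+[j'<j])-\sum_{\mathcal O(\eta,j')\text{ in }\tilde\Sigma}(\eta+[j'<j])\Big),\\
\beta&=\min_{0\le i\le k}\Big(\sum_{\mathcal C(\epsilon,i')\text{ in }\Sigma}(\epsilon+[i'>i])-\sum_{\mathcal C(\epsilon,i')\text{ in }\tilde\Sigma}(\epsilon+[i'>i])\Big).
\end{aligned}
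$$

**Theorem 4.1 (orbit closures).** *Let $\Sigma,\tilde\Sigma$ be systems (1) of the same size over $\mathbb F$.*

*(i) For $\mathbb F=\mathbb C$, we have $\Sigma\rightsquigarrow\tilde\Sigma$ if and only if (3) holds.*

*(ii) If (3) holds and $\nu=\tilde\nu$, then $\alpha,\beta\ge0$, and $\tilde\chi/\chi$ is a polynomial of degree at most $\alpha+\beta$.*

*(iii) For $\mathbb F=\mathbb R$, we have $\Sigma\rightsquigarrow\tilde\Sigma$ if and only if (3) holds and the following exceptional case does not occur:*

$$\nu=\tilde\nu,\quad \alpha\text{ and }\beta\text{ are odd},\quad \tilde\chi/\chi\text{ has degree }\alpha+\beta\text{ and no real root}. \tag{4}$$

*(iv) Over either field, $\Sigma\sim\tilde\Sigma$ if and only if equality holds throughout (3).*

The proof is in Sections 6.3 and 6.4.

**Remark 4.2.** (i) The criterion is finite. For $m\ge n+1$, the four quantities are affine in $m$. Up to constants depending only on the size, the slopes of $c,o,z$ equal $\nu$ and the slope of $p$ equals $-\nu$. So it suffices to check $\nu\le\tilde\nu$, together with (3) for $m\le n+1$ and for the eigenvalues $\lambda$ of $A$.

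(ii) By Remark 3.2, the theorem describes all degenerations between the **EMCF**s of [6] and all degenerations between **FBCF**s. The uniqueness of these forms is the equality case (iv). Taking $k=r=0$ gives the real counterpart of Pokrzywa's theorem.

## 5. Examples

In both examples $k=1$, $r=0$, the input is scalar, and $A$ is a real $2\times2$ matrix.

**Example 5.1.** Consider

$$\Sigma:\ \dot x_1=u,\quad \dot x_2=0,\quad 0=x_2;\qquad\qquad\tilde\Sigma:\ \dot x=Ax,\quad 0=0.$$

Thus $\Sigma=\mathcal C(1,1)\oplus\mathcal O(1,2)$ and $\tilde\Sigma=\mathcal C(0,1)\oplus\mathcal O(0,2)\oplus\mathcal J(A)$. The inequalities (3) hold and $\alpha=\beta=1$. Hence $\Sigma\rightsquigarrow\tilde\Sigma$ over $\mathbb C$ for every $A$, but over $\mathbb R$ exactly when $A$ has real eigenvalues.

The obstruction can be seen directly. After a row transformation close to the identity, a real system near $\tilde\Sigma$ and equivalent to $\Sigma$ reads $\dot x=A'x+bu$, $0=cx$. Here $b,c\ne0$ and $cb=cA'b=0$. So $b$ is a real eigenvector of $A'$.

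**Example 5.2.** Let $A$ have no real eigenvalue, and take

$$\Sigma=\mathcal C(2,1)\oplus\mathcal P(0,2,2)\oplus\mathcal O(1,2),\qquad \tilde\Sigma=\mathcal C(0,2)\oplus\mathcal P(1,1,2)\oplus\mathcal O(0,2)\oplus\mathcal J(A).$$

Both systems have $l=5$, $n=4$ and $\operatorname{rank}E=3$. Again (3) holds, with $\alpha=1$ and $\beta=\min(2,1)=1$. There is a complex degeneration but no real one.

If we regard $u$ as a state variable, so that $k=r=0$, then $\beta$ becomes $2$, and the underlying pencils do degenerate over $\mathbb R$. Thus a complex degeneration of the systems together with a real degeneration of their pencils does not imply a real degeneration of the systems.

## 6. Proofs of the results

### 6.1. Proof of Theorem 2.4

*If.* Let $\Gamma=(A,B^v,B^u,C,D^v,D^u)$ be an ODECS of the size of $\tilde\Lambda$ for which $\left[\begin{smallmatrix}B^v\\D^v\end{smallmatrix}\right]$ is injective. Choose a matrix $\Pi$ of full row rank $l$ whose kernel is the image of this map, and put

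$$\Phi(\Gamma)=\Big(\Pi\begin{bmatrix}I\\0\end{bmatrix},\ \Pi\begin{bmatrix}A\\C\end{bmatrix},\ \Pi\begin{bmatrix}B^u\\D^u\end{bmatrix}\Big).$$

The right factor in (2) is block upper triangular in $(v,u,x)$. Hence the equivalence class of $\Phi(\Gamma)$ depends only on that of $\Gamma$. Near $\tilde\Lambda$, the matrix $\Pi$ can be chosen continuously in $\Gamma$. Since $\Phi(\tilde\Lambda)\sim\tilde\Delta$ and $\Phi(\Lambda\oplus\Theta_d)\sim\Delta$, the implication follows.

*Only if.* Rank cannot increase in a limit, so $d\ge0$. By [6, Theorem 2.9], equivalent DACSs have equivalent explicitations. We may therefore assume that $\tilde E=\operatorname{diag}(I,0)$.

Let $\Delta^\rho\sim\Delta$ tend to $\tilde\Delta$ as $\rho\to\infty$. Block elimination, by matrices tending to the identity, brings $\Delta^\rho$ to

$$\dot x_1=f^\rho(x,u),\qquad Z^\rho\dot x_2=g^\rho(x,u),$$

where $f^\rho,g^\rho$ are linear, $\operatorname{rank}Z^\rho=d$ and $Z^\rho\to0$. The ODECSs

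$$\Gamma^\rho:\quad\dot x_1=f^\rho,\qquad\dot x_2=v,\qquad y=g^\rho-Z^\rho v$$

tend to an explicitation of $\tilde\Delta$.

For fixed $\rho$, change coordinates in $x_2,v,y$ so that $Z^\rho=\operatorname{diag}(I_d,0)$. Denote the first $d$ components of $x_2,v,y,g^\rho$ by primes. The feedback $v'=g'-\hat v$ gives $y'=\hat v$, and injecting $y'$ then gives $\dot x_2'=g'$. The result is the direct sum of $\Theta_d$ and an explicitation of a DACS equivalent to $\Delta$. Thus $\Gamma^\rho\sim\Lambda\oplus\Theta_d$. ∎

### 6.2. Proof of Theorem 3.1

From now on we use the representations and the facts (A1)–(A5) of the Appendix. We attach a representation $M(\Sigma)$ to $\Sigma$.

For $0\le t\le k$, let $M_t$ be the space of the variables $(u_{t+1},\dots,u_k,x)$. For $\kappa\le t\le w$, let $M_t$ be the direct sum of $\mathbb F^l$ and the space of $(y_{\kappa+1},\dots,y_t)$. The map $a_t:M_{t-1}\to M_t$ is the coordinate projection for $t<\kappa$, the matrix $E$ for $t=\kappa$, and the coordinate inclusion for $t>\kappa$. Finally,

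$$h=\begin{bmatrix}L&H\\D&C\end{bmatrix}:M_0\to M_w.$$

**Lemma 6.1.** *Let $\Sigma,\tilde\Sigma$ have the same size. Then $\Sigma\sim\tilde\Sigma$ if and only if $M(\Sigma)\cong M(\tilde\Sigma)$. Moreover, $\Sigma\rightsquigarrow\tilde\Sigma$ if and only if $M(\Sigma)\rightsquigarrow M(\tilde\Sigma)$.*

*Proof.* Invertible maps $g_0,\dots,g_w$ commute with the projections and inclusions exactly when $g_0$ and $g_w$ are block upper triangular and the other $g_t$ are their corresponding corners. Write $g_0=\left[\begin{smallmatrix}G&F\\0&P\end{smallmatrix}\right]$ and $g_w=\left[\begin{smallmatrix}Q&K\\0&T\end{smallmatrix}\right]$. The remaining conditions for an isomorphism are $\tilde EP=QE$ and $\tilde hg_0=g_wh$, and together they are (2). This proves the first assertion and the forward implication of the second.

Conversely, take a representation close to $M(\tilde\Sigma)$, with maps $a_t$. Set $g_k=I$ and $g_\kappa=I$, and define recursively

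$$g_{t-1}=\begin{bmatrix}\pi_t\\ g_ta_t\end{bmatrix}\quad(t=k,\dots,1),\qquad g_t^{-1}=\begin{bmatrix}a_tg_{t-1}^{-1}&\iota_t\end{bmatrix}\quad(t=\kappa+1,\dots,w).$$

Here $\pi_t$ is the projection onto $u_t$ and $\iota_t$ is the inclusion of $y_t$. These changes of bases make every $a_t$ with $t\ne\kappa$ a coordinate projection or inclusion. They tend to the identity as the representation tends to $M(\tilde\Sigma)$. So an approximating sequence of representations yields an approximating sequence of systems. ∎

Now decompose $M(\Sigma)$ by (A1). On a chain, $a_t$ has a one-dimensional kernel if $t$ is the input label and is injective otherwise. It has a one-dimensional cokernel if $t$ is the output label and is surjective otherwise.

In $M(\Sigma)$, the map $a_t$ is surjective for $t<\kappa$ and injective for $t>\kappa$. Hence all labels satisfy $i\le\kappa\le j$, which excludes the chains of length $-1$. The remaining summands are exactly the representations of the systems listed in the theorem. Existence and uniqueness follow from Lemma 6.1 and (A1). The last assertion follows from $a_\kappa=E$. ∎

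### 6.3. Proof of Theorem 4.1(i), (ii) and (iv)

**Lemma 6.2.** *The inequalities (3) hold if and only if $M(\Sigma)\le M(\tilde\Sigma)$.*

*Proof.* We evaluate the tests of (A2) on $M=M(\Sigma)$, using (A3). All labels of $M$ satisfy $i'\le\kappa\le j'$. Therefore

$$\hom(M,\mathcal O(m,j))=o_{m,\max(j,\kappa)},\qquad \hom(M,\mathcal J_m(\lambda))=z_{m,\lambda}.$$

Also, $\hom(\mathcal C(m,i),M)$ equals $c_{m,i}$ for $1\le i\le k$ and $c_{m+1,0}$ for $i\ge\kappa$. Note that $c_{0,0}=0$.

Finally let $X=\mathcal P(m,i+1,j)$, where $0\le i<w$. An output label $j'>\kappa$ occurs $\dim y_{j'}$ times in $M$, and the output label $\kappa$ occurs $l-\operatorname{rank}E$ times. Hence $\hom(M,X)$ equals a number depending only on $X$ and the size, minus

$$\big(m+[\kappa\le i]+[\kappa\ge j]\big)\operatorname{rank}E+\sum_{\mathcal P(\sigma,i',j')}\big(m-\sigma+[i'\le i]-[j'<j]\big)_+.$$

With $\bar j=\max(j,\kappa)$, this expression is $p_{m+1,0,\bar j}$ if $i\ge\kappa$. If $i\le k$, it is $p_{m,i,\bar j}$ for $m\ge0$ and zero for $m=-1$. Thus the nontrivial tests are exactly (3). ∎

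Part (i) follows from Lemmas 6.1 and 6.2 and (A5).

If equality holds throughout (3), then $\hom(M(\Sigma),X)=\hom(M(\tilde\Sigma),X)$ for all $X$. By (A4), all the sequences in (A5) then split. So the two representations are isomorphic over $\mathbb C$, hence over $\mathbb F$. The converse follows from Theorem 3.1, and (iv) is proved.

For arbitrary representations $M,N$ with the same dimensions and $\nu(M)=\nu(N)$, put

$$\alpha(M,N)=\min_t\big(\dim\mathcal O(M)_t-\dim\mathcal O(N)_t\big),\qquad \beta(M,N)=\min_t\big(\dim\mathcal C(M)_t-\dim\mathcal C(N)_t\big).$$

We have $\dim\mathcal O(\eta,j)_t=\eta+[t\ge j]$, $\dim\mathcal C(\epsilon,i)_t=\epsilon+[t<i]$ and $\mu(M)=\mu(N)$. So for systems these are the numbers $\alpha,\beta$ of Section 4.

**Lemma 6.3.** *If $M\rightsquigarrow N$ over $\mathbb F$ and $\nu(M)=\nu(N)$, then there are monic $\chi_1,\chi_2\in\mathbb F[s]$ with*

$$\chi_N=\chi_M\chi_1\chi_2,\qquad\deg\chi_1\le\alpha(M,N),\qquad\deg\chi_2\le\beta(M,N). \tag{5}$$

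*Proof.* Let $M^\rho\cong M$ tend to $N$. Orthogonal or unitary changes of bases make each $M^\rho$ block upper triangular, with diagonal blocks isomorphic to $\mathcal C(M)$, $\mathcal P(M)\oplus\mathcal J(M)$ and $\mathcal O(M)$, in this order. These changes converge along a subsequence. We may therefore assume that $N$ has the same triangular shape. Denote its diagonal blocks by $N^1,N^2,N^3$.

The row corank $\nu$ cannot decrease in a limit and cannot increase on passing to a quotient. The quotients $N^3$ and $N/N^1$ are limits of representations with $\nu=\nu(N)$ and $\mu=0$. Hence they too have $\nu=\nu(N)$, and so $\mu=0$. Thus the pencils of $N^3$ and of $N^2\subseteq N/N^1$ have full column rank. Dually, the pencil of $N^1$ has full row rank.

The pencil of $N^2$ is square. Its determinant is a nonzero limit of scalar multiples of $\chi_M$, so $\chi_{N^2}=\chi_M$. Unimodular operations on the first block column and the last block row reduce $N(s)$ to a nonsingular block triangular matrix, bordered by zero rows and columns. Consequently

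$$\chi_N=\chi_{N^1}\chi_M\chi_{N^3}.$$

By (A2), the surjection $N\to N^3\to\mathcal O(N^3)$ restricts to a surjection $\mathcal O(N)\to\mathcal O(N^3)$. Its kernel $Y$ lies in $\mathcal O(N)$, so by (A2) it is a sum of $\mathcal O$-chains. Their number is $\dim Y_w-\dim Y_0=\nu(N)-\nu(N^3)=0$. Hence $\mathcal O(N^3)\cong\mathcal O(N)$, and for every $t$,

$$\deg\chi_{N^3}=\dim\mathcal J(N^3)_t\le\dim N^3_t-\dim\mathcal O(N)_t=\dim\mathcal O(M)_t-\dim\mathcal O(N)_t.$$

So $\chi_1=\chi_{N^3}$ satisfies its bound. The bound for $\chi_2=\chi_{N^1}$ is dual. ∎

Part (ii) follows from (i) and Lemma 6.3 over $\mathbb C$.

### 6.4. Proof of Theorem 4.1(iii)

In this subsection $\rightsquigarrow$ means degeneration over $\mathbb R$. We construct real degenerations in three steps, using the following observation on generic quotients.

**(G)** Let $U,Y$ be real and $X$ complex. For a complex morphism $f:U\to Y$, the number $\hom(\operatorname{coker}f,X)$ is the nullity of the induced map $\operatorname{Hom}(Y,X)\to\operatorname{Hom}(U,X)$, which depends linearly on $f$. Upper bounds on this number are therefore Zariski open conditions on $f$, as is injectivity. If each of countably many Zariski open conditions holds for some complex $f$, then one real $f$ satisfies them all. Indeed, each condition excludes only a null set of real morphisms.

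**Lemma 6.4.** *Let $M\le N$ be real, with $\nu(M)=\nu(N)$ and $\chi_N=1$. Then $M\rightsquigarrow N$.*

*Proof.* Let $Y$ be complex with $M\le Y\le N$. Testing with all $\mathcal J_1(\lambda)$ gives $\nu(Y)=\nu(N)$ and $\chi_Y=1$. So $Y$ is a sum of chains. In particular, it is defined over $\mathbb R$, and there are finitely many isomorphism classes of such $Y$. We use induction on the dimension and, for fixed dimension, on the number of these classes.

Suppose that $M\not\cong N$. By (A5), there is a nonsplit complex exact sequence $0\to U'\to Y'\to V'\to0$ with $M\le Y'$ and $U'\oplus V'\cong N$. Decompose $U'$ and $V'$ into chains. The extension class has a nonzero component in $\operatorname{Ext}^1(V,U)$ for some chains $U$ of $U'$ and $V$ of $V'$.

Scale the other summands so that all other components tend to zero (compare [8, Section 4]). In the limit we obtain a nonsplit complex sequence $0\to U\to Y\to V\to0$ with

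$$N\cong U\oplus V\oplus N',\qquad M\le Y\oplus N'\le N.$$

We take $U,V,Y,N'$ to be real sums of chains. By (A4), $N\not\le Y\oplus N'$, so induction gives $M\rightsquigarrow Y\oplus N'$. It remains to prove that $Y\rightsquigarrow U\oplus V$. By duality, two cases suffice.

*Case 1: $V$ is not a $\mathcal P$-chain.* Then $\operatorname{Ext}^1(V,V)=0$, so the complex orbit of $V$ is Zariski open. The injections $U\to Y$ with cokernel isomorphic to $V$ thus form a nonempty Zariski open set. By (G), one of them is real, and (A4) applies.

*Case 2: $U$ and $V$ are both $\mathcal P$-chains.* By (G), there is a real injection $U\to Y$ whose cokernel $\hat V$ satisfies $\hom(\hat V,X)\le\hom(V,X)$ for every chain $X$. The pencils of $U$ and $V$ are unimodular, hence so are those of $Y$ and $\hat V$. So $\hat V$ is a sum of $\mathcal P$-chains and has no nonzero morphism to any $\mathcal J_m(\lambda)$. Thus $\hat V\le V$. By (A4) and induction on the dimension, $Y\rightsquigarrow U\oplus\hat V\rightsquigarrow U\oplus V$. ∎

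**Lemma 6.5.** *Let $M\le N$ be real, with $\nu(M)=\nu(N)$. If (5) holds with real monic $\chi_1,\chi_2$, then $M\rightsquigarrow N$.*

*Proof.* We use induction on $\deg(\chi_1\chi_2)$. The tests with $\mathcal J_m(\lambda)$ read

$$\dim\ker(A_M-\lambda I)^m\le\dim\ker(A_N-\lambda I)^m. \tag{6}$$

Suppose first that $\chi_M=\chi_N$. For each real irreducible polynomial $\varphi$, condition (6) is the dominance order on the exponents of the elementary divisors that are powers of $\varphi$. This order is generated by the moves $(j+1,i-1)\mapsto(j,i)$ with $1\le i\le j$. Each move is realized by an exact sequence

$$0\to\mathbb R[s]/(\varphi^i)\to\mathbb R[s]/(\varphi^{j+1})\oplus\mathbb R[s]/(\varphi^{i-1})\to\mathbb R[s]/(\varphi^j)\to0,$$

whose first map sends $1$ to $(\varphi^{j+1-i},1)$. Hence $\mathcal J(M)\rightsquigarrow\mathcal J(N)$. The tests with chains in (A2) vanish on the $\mathcal J$-parts, so Lemma 6.4 applies to the remaining summands. This settles the case $\chi_M=\chi_N$.

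Otherwise we may assume, by duality, that $\chi_1$ has a monic real irreducible factor $\varphi$. Its degree $e\in\{1,2\}$ is at most $\alpha=\alpha(M,N)$. We shall move $e$ states from $\mathcal O(M)$ to $\mathcal J(M)$.

*Step 1: shortening the $\mathcal O$-chains.* In the notation of (A3), define for $d\in\mathbb Z$

$$\delta(d)=\sum_{\mathcal O_{b'}\text{ in }N}\dim R_{d-b'}-\sum_{\mathcal O_{b'}\text{ in }M}\dim R_{d-b'}.$$

Then $\delta(d)=0$ for $d<0$, and the tests with $\mathcal O$-chains say that $\delta\ge0$. For large $d$ with $d\equiv-1-t\pmod w$ and $0\le t<w$, we have

$$\delta(d)=\dim\mathcal O(M)_t-\dim\mathcal O(N)_t\ge\alpha.$$

Moreover, $\delta(d+w)-\delta(d)$ is the number of indices $b'\le d+w$ in $N$ minus the corresponding number in $M$. Let $b$ be the largest index in $M$. For $d\ge b-w$ this difference is nonpositive, because $\nu(M)=\nu(N)$. Hence

$$\delta(d)\ge\delta(d+w)\ge\delta(d+2w)\ge\dots\ge\alpha\qquad(d\ge b-w).$$

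Since $\alpha\ge1$, this forces $b-w\ge0$. Replacing $\mathcal O_b$ by $\mathcal O_{b-w}$ lowers $\delta(d)$ by one for $d\ge b-w$ and leaves the other values unchanged. So it preserves $\delta\ge0$ and lowers $\alpha$ by one. It also preserves the output labels. Perform this replacement $e$ times, each time on a largest summand, and call the result $\mathcal O^*$.

*Step 2: a real exact sequence.* Put $\hat\varphi=a^{we}\varphi(h/a^w)\in R$. We define a map $\mathcal O^*\to\mathcal O(M)$ which is the identity on the unchanged summands. If just one summand was changed, we use multiplication by $\hat\varphi$ on it.

Otherwise two summands $\mathcal O_b,\mathcal O_{b'}$ were changed, where $b-w\le b'\le b$, and $\varphi=(s-\theta_1)^2+\theta_2^2$. We then use

$$\begin{bmatrix}h-\theta_1a^w&\theta_2a^{w+b-b'}\\-\theta_2a^{w-b+b'}&h-\theta_1a^w\end{bmatrix}:\ \mathcal O_{b-w}\oplus\mathcal O_{b'-w}\to\mathcal O_b\oplus\mathcal O_{b'}.$$

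In both cases the determinant is $\hat\varphi$, which is not divisible by $a$. So the map is injective, and multiplication by $a$ is injective on its cokernel. The cokernel has dimension $e$ at each vertex and is annihilated by $\hat\varphi$. It is therefore isomorphic to $\mathcal J(A_\varphi)$, where $A_\varphi$ is the companion matrix of $\varphi$.

Let $\varphi^{m_0}$ be the highest power of $\varphi$ among the elementary divisors of $A_M$, with $m_0=0$ if there is none. Replacing it by $\varphi^{m_0+1}$ gives a real extension

$$0\to\mathcal J(M)\to\mathcal J^*\to\mathcal J(A_\varphi)\to0.$$

Its pullback along $\mathcal O(M)\to\mathcal J(A_\varphi)$ splits, by (A2). This gives a real exact sequence

$$0\to\mathcal O^*\to\mathcal O(M)\oplus\mathcal J(M)\to\mathcal J^*\to0.$$

Hence $M\rightsquigarrow M^*:=\mathcal O^*\oplus\mathcal P(M)\oplus\mathcal J^*\oplus\mathcal C(M)$.

*Step 3: $M^*\le N$.* The tests with $\mathcal O$-chains hold by Step 1. Those with $\mathcal C$-chains are unchanged. By (A3), those with $\mathcal P$-chains are also unchanged, because the output labels are preserved.

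The left side of (6) changes only when $\varphi(\lambda)=0$ and $m>m_0$. It then becomes $g+1$, where $g$ is the multiplicity of $\lambda$ in $\chi_M$. By (6), the right side is at least $g$ at $m=m_0$. It increases strictly with $m$ until it reaches the multiplicity of $\lambda$ in $\chi_N$, which is at least $g+1$. So (6) holds for $M^*$.

The pair $(M^*,N)$ satisfies (5) with $\chi_1/\varphi$ and $\chi_2$. Induction gives $M^*\rightsquigarrow N$. ∎

**Lemma 6.6.** *Let $M\le N$ be real, with $\nu(M)<\nu(N)$. Then $M\rightsquigarrow N$.*

*Proof.* We use induction on the dimension. Write $N=U\oplus N'$, where $U=\mathcal O_b$ has the smallest index among the $\mathcal O$-chains of $N$. For $d<b$ we have $\hom(N,\mathcal O_d)=0$, so $M$ has no summand $\mathcal O_d$. By (A2), $\operatorname{Ext}^1(U,M)=\operatorname{Ext}^1(U,N)=0$, and hence $\hom(U,M)=\hom(U,N)$.

By (A5), there are complex $M^\rho\cong M$ tending to $N$. The spaces $\operatorname{Hom}(U,M^\rho)$ are kernels of convergent linear maps, and they have the same dimension as the limiting kernel $\operatorname{Hom}(U,N)$. So the inclusion $U\to N$ is a limit of morphisms $f^\rho:U\to M^\rho$. For large $\rho$ these are injective, and their cokernels, identified with $N'$ as vector spaces, tend to $N'$.

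By semicontinuity, for each $X$ there is therefore a complex injection $f:U\to M$ with

$$\hom(\operatorname{coker}f,X)\le\hom(N',X). \tag{7}$$

By (G), one real injection $f$ satisfies (7) for all chains $X$ and for all $X=\mathcal J_m(\lambda)$ with $\chi_M(\lambda)=0$. If $\nu(M)>0$, we also require that $f$ have a nonzero component in $\mathcal O(M)$. This open condition is nonempty by (A3).

Put $M'=\operatorname{coker}f$. For $\chi_M(\lambda)\ne0$,

$$\hom(M',\mathcal J_m(\lambda))\le\hom(M,\mathcal J_m(\lambda))=m\nu(M)\le m\nu(N')\le\hom(N',\mathcal J_m(\lambda)).$$

Thus $M'\le N'$. Since $M\rightsquigarrow U\oplus M'$, it suffices to prove that $M'\rightsquigarrow N'$.

Suppose that $\nu(M)>0$. Some component of $f$ is a nonzero homogeneous polynomial, and it does not vanish at $(a,h)=(1,\lambda)$ for general $\lambda$. For such $\lambda$, the map $\operatorname{Hom}(M,\mathcal J_1(\lambda))\to\operatorname{Hom}(U,\mathcal J_1(\lambda))$ is nonzero. Hence $\nu(M')<\nu(M)\le\nu(N')$, and induction applies.

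Suppose that $\nu(M)=0$. Then $\nu(M')=0$, and induction applies unless $\nu(N')=0$. In that last case $\alpha(M',N')=0$. By (A5) and Lemma 6.3 over $\mathbb C$, the pair $(M',N')$ satisfies (5) with $\chi_1=1$. Then $\chi_2=\chi_{N'}/\chi_{M'}$ is real, and Lemma 6.5 applies. ∎

We can now prove (iii). The inequalities (3) are necessary by (i), and they imply $\nu\le\tilde\nu$. Assume that they hold. If $\nu<\tilde\nu$, Lemmas 6.1, 6.2 and 6.6 give $\Sigma\rightsquigarrow\tilde\Sigma$.

Let $\nu=\tilde\nu$ and put $g=\deg(\tilde\chi/\chi)$. By Lemmas 6.3 and 6.5, a real degeneration exists exactly when $\tilde\chi/\chi$ has a real factor whose degree $d$ satisfies

$$\max(0,g-\beta)\le d\le\min(g,\alpha).$$

By (ii), this interval is nonempty. If $\tilde\chi/\chi$ has a real root, it has real factors of every degree from $0$ to $g$, so a suitable factor exists.

Otherwise $g$ is even, and exactly the even degrees occur. A suitable factor then fails to exist exactly when the interval is a single odd integer. As $0$ and $g$ are even, this means that $g-\beta=\alpha$ is odd, which is (4). ∎

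## 7. Conclusion

The canonical form of [6] extends to any number of totally ordered kinds of inputs and outputs, and its invariants determine the orbit closures explicitly. Real and complex degenerations differ exactly in case (4). There, the $\mathcal O$-chains and the $\mathcal C$-chains would each have to supply an odd number of new zeros, although none of these zeros is real. Explicitation respects degenerations once a drop in the rank of $E$ is compensated by static blocks $y=v$.

## Appendix

A *representation* $M$ consists of finite-dimensional spaces $M_0,\dots,M_w$ and linear maps

$$M_0\xrightarrow{a_1}M_1\xrightarrow{a_2}\cdots\xrightarrow{a_w}M_w,\qquad h:M_0\to M_w.$$

The underlying quiver is acyclic of type $\tilde A_w$. Morphisms are families of linear maps commuting with all arrows, and $\hom=\dim\operatorname{Hom}$. Real representations are complexified when compared with complex ones.

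We write $M\rightsquigarrow N$ if $N$ is a limit of representations isomorphic to $M$ over the field in question. We write $M\le N$ if $\dim M_t=\dim N_t$ for all $t$ and $\hom(M,X)\le\hom(N,X)$ for every complex $X$.

A *chain* of length $m\ge0$ has basis vectors $e_{q,t}\in M_t$ for $1\le q\le m$ and $0\le t\le w$. An input label $i$ adds the vectors $e_{m+1,t}$ with $t<i$. An output label $j$ adds the vectors $e_{0,t}$ with $t\ge j$. The maps are

$$a_te_{q,t-1}=e_{q,t},\qquad he_{q,0}=e_{q-1,w},$$

where absent vectors are read as zero. This defines $\mathcal C(m,i)$, $\mathcal O(m,j)$ and $\mathcal P(m,i,j)$ for all $1\le i,j\le w$. For $j<i$ there is also a chain $\mathcal P(-1,i,j)$, with basis $e_{0,t}$, $j\le t<i$.

The representation $\mathcal J(A)$ has $a_t=I$ and $h=A$. It is written $\mathcal J_m(\lambda)$ when $A$ is a Jordan block of size $m$ with eigenvalue $\lambda$.

**(A1) Classification** [13, 14]. Every representation over $\mathbb F$ decomposes as

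$$M\cong\mathcal O(M)\oplus\mathcal P(M)\oplus\mathcal J(M)\oplus\mathcal C(M),$$

where $\mathcal J(M)=\mathcal J(A_M)$ and the other parts are sums of chains of the indicated type. The chains are unique up to order, and $A_M$ is unique up to similarity. In particular, real representations that are isomorphic over $\mathbb C$ are isomorphic over $\mathbb R$.

Let $\nu(M)$ and $\mu(M)$ count the $\mathcal O$-chains and the $\mathcal C$-chains, and put $\chi_M=\det(sI-A_M)$. Inspection of the summands shows that $\nu(M)$ and $\mu(M)$ are the row and column coranks over $\mathbb F(s)$ of the pencil

$$M(s)=h-s\,a_w\cdots a_1,$$

and that $\chi_M$ is the product of its nonzero invariant factors. Thus $\nu(M)-\mu(M)=\dim M_w-\dim M_0$. The pencil is unimodular exactly when $M$ is a sum of $\mathcal P$-chains.

**(A2) Morphisms and extensions** [13, 19]. The $\mathcal O$-chains are the preprojective indecomposables, the $\mathcal C$-chains are the preinjective ones, and the others are regular. If the class of $Y$ strictly precedes that of $X$ in the order preprojective, regular, preinjective, then

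$$\operatorname{Hom}(X,Y)=0,\qquad\operatorname{Ext}^1(Y,X)=0.$$

There are no nonzero morphisms between $\mathcal P$-chains and representations $\mathcal J(A)$. The $\mathcal O$-chains and $\mathcal C$-chains have no self-extensions. In the notation of (A3), $\operatorname{Ext}^1(\mathcal O_b,\mathcal O_d)=0$ for $b\le d$.

The number $\hom(M,X)-\dim\operatorname{Ext}^1(M,X)$ depends only on the dimension vectors. The Auslander–Reiten formula gives $\dim\operatorname{Ext}^1(M,X)=\hom(\tau^{-1}X,M)$. As $X$ runs through the $\mathcal C$-chains, $\tau^{-1}X$ runs through the $\mathcal C$-chains and zero. So, for equal dimension vectors, $M\le N$ is equivalent to the following *tests*:

- $\hom(M,X)\le\hom(N,X)$ for all $\mathcal O$-chains, all $\mathcal P$-chains and all $X=\mathcal J_m(\lambda)$;
- $\hom(X,M)\le\hom(X,N)$ for all $\mathcal C$-chains $X$.

Transposing all maps and replacing $t$ by $w-t$ is a duality. It exchanges $\mathcal O(m,j)$ with $\mathcal C(m,w+1-j)$, and it preserves the types $\mathcal P$ and $\mathcal J$ and the relations $\le$ and $\rightsquigarrow$.

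**(A3) Dimensions of spaces of morphisms.** We use the familiar graded model of the preprojective representations. Let $R=\mathbb F[a,h]$ with $\deg a=1$ and $\deg h=w$, so that $\dim R_d=(\lfloor d/w\rfloor+1)_+$. Write $\mathcal O_b=\mathcal O(\eta,j)$ for $b=w\eta+w-j\ge0$. The assignment $e_{q,t}=a^{wq+t-j}h^{\eta-q}$ identifies $(\mathcal O_b)_t$ with $R_{b-w+t}$, and the arrows act by multiplication by $a$ and $h$.

A morphism $\mathcal O_b\to\mathcal O_d$ is determined by the image of $a^b$, since the $a_t$ are injective. It is therefore multiplication by some $g\in R[a^{-1}]$, and $gh^\eta\in R$ forces $g\in R$. Hence $\operatorname{Hom}(\mathcal O_b,\mathcal O_d)=R_{d-b}$. This and its dual give

$$\hom(\mathcal O(\eta,j'),\mathcal O(m,j))=(m-\eta+[j'\ge j])_+,\qquad\hom(\mathcal C(m,i),\mathcal C(\epsilon,i'))=(m-\epsilon+[i'\le i])_+.$$

A morphism $\mathcal O_b\to\mathcal J(A)$ is freely determined by the image of $a^b$. For the target $\mathcal J_1(\lambda)$, it is a multiple of evaluation at $(a,h)=(1,\lambda)$. Consequently

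$$\hom(M,\mathcal J_m(\lambda))=m\nu(M)+\dim\ker(A_M-\lambda I)^m.$$

Finally let $X=\mathcal P(m,i+1,j)$. Since $h$ is invertible on $X$, a morphism to $X$ from a chain with output label $j'$ is determined by the image of $e_{0,j'}$. This image is a combination of the vectors $e_{q,j'}$ with $[j'<j]\le q\le m+[j'\le i]$. For an $\mathcal O$-chain it is arbitrary. For $\mathcal P(\sigma,i',j')$, the coefficient of $e_{q,j'}$ must vanish exactly when $e_{q+\sigma+1,i'}$ is present in $X$. Thus

$$
\begin{aligned}
\hom(\mathcal O(\eta,j'),X)&=\dim X_{j'}=m+[j'\le i]+[j'\ge j],\\
\hom(\mathcal P(\sigma,i',j'),X)&=\dim X_{j'}-\big(m-\sigma+[i'\le i]-[j'<j]\big)_+.
\end{aligned}
$$

**(A4) Elementary degenerations** (see [17]). An exact sequence $0\to U\to Y\to V\to0$ over $\mathbb F$ gives $Y\rightsquigarrow U\oplus V$ over $\mathbb F$, by scaling the off-diagonal blocks. If it does not split, then $\hom(Y,U)<\hom(U\oplus V,U)$, because the identity of $U$ does not extend to $Y$. Degeneration is transitive and compatible with direct sums, and it implies $\le$ by semicontinuity. A complex representation without self-extensions has a Zariski open orbit.

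**(A5) Theorem** (Bongartz [15], Zwara [16]). *For complex representations $M,N$ of an acyclic extended Dynkin quiver with the same dimension vector, the following are equivalent:*

1. *$M\rightsquigarrow N$ over $\mathbb C$;*
2. *$M\le N$;*
3. *up to isomorphism, $N$ is obtained from $M$ in finitely many steps, each replacing the middle term of an exact sequence $0\to U\to Y\to V\to0$ by $U\oplus V$.*
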